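\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ttl}[1]{\mbox{}\textup{\textbf{(#1):}}}

\begin{document}

\begin{abstract}
Tabuada and Gharesifard proved that residual networks of width $n$ uniformly approximate the maps of $\R^n$ that are joined to the identity by an analytic monotone homotopy. The networks in their proof are monotone layer by layer. In this paper we study how far such networks can be pushed. We first show that they approximate every smooth cooperative flow together with any number of its derivatives. Their coupling layers cannot be run backwards, so we replace Lie brackets by adiabatic averaging. We then show that monotonicity is expensive. There is a polynomial map of $\R^5$ that unconstrained residual networks of one fixed depth approximate arbitrarily well, while monotone networks of the same width need depth of order $1/\eps$ to reach accuracy $\eps$, whatever their weights and activation function. The derivatives of the intermediate flows must also be distorted by a factor of order $1/\eps$. For the networks of Tabuada and Gharesifard, the map $(x_1,x_2,x_3+x_1x_2)$ already obeys both bounds, and with bounded weights it requires a time horizon of order at least $1/\eps$.
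\end{abstract}

\title[Monotone residual networks]{Smooth approximation by monotone residual networks\\ and the price of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A deep residual network can be read as a control system whose inputs are the weights. Controllability then explains why the network can fit finitely many samples, but it says nothing about the points between them. Tabuada and Gharesifard~\cite{TG} closed this gap with monotonicity. They steer the samples using only order-preserving flows, so that every other point stays trapped between its neighbors. This yields uniform approximation, with no additional neurons, of the maps joined to the identity by an analytic monotone homotopy~\cite[Theorem 5.1]{TG}.

Monotonicity is more than a device of that proof. It can be read off the signs of the weights, it turns a training error into a deterministic generalization bound~\cite{TG,MGT}, and it is used to learn and certify dynamical systems~\cite{WGP,AZJ}. It is therefore natural to ask how much these networks can do and what the constraint costs. The argument in~\cite{TG} only records the order of the samples, so it gives no information on derivatives. It also exchanges the samples one pair at a time, and one may wonder whether so many steps are needed.

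\subsection{Related work}
Without sign constraints, approximation by flows is well understood in $L^p$ norms~\cite{LLS}, in the uniform norm~\cite{AS}, and in Sobolev norms~\cite{Ish}. These results use families of vector fields that can be followed in both time directions. The inverse of a monotone map is rarely monotone, so their proofs do not apply here. Bounds on the width have also been refined~\cite{Hwang,ZZY,CW}, and the minimal time horizon has been described as a geodesic distance in~\cite{CLLS}. For monotone flows of width $n$, the strongest approximation theorem that we know of is still the uniform one in~\cite{TG}.

Wide networks with nonnegative weights approximate all continuous monotone functions~\cite{DV}. Mikulincer and Reichman~\cite{MR} used circuit complexity to show that monotone threshold networks can be much larger than unconstrained ones as the dimension grows. Our separation is of a different kind, since the dimension and the target are fixed and the gap grows with the accuracy. Hrube\v{s} and Pudl\'ak~\cite{HP} simulate monotone real gates of many variables by gates of two variables on finite sets. This is close in spirit to both~\cite{TG} and our first theorem, but it does not involve derivatives.

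Several of our tools are classical. We use the Lie saturate of Jurdjevic and Kupka (see~\cite{Jur}), averaging to all orders~\cite{Len,Nei}, Shannon's series--parallel representation of Boolean formulas~\cite{Sha}, and the standard arguments on ridge functions surveyed in~\cite{Pin}. The lower bounds use the standard example of Dushnik and Miller~\cite{DM} and the summability test for threshold functions~\cite{Elg}.

\subsection{Contributions}
We prove that the monotone networks of~\cite{TG} approximate, in every $C^r$ norm, every map joined to the identity by a monotone homotopy of embeddings (Theorem~\ref{thm:smooth}). Their closure in each of these norms is thus the closure of all cooperative flows, which is as large as it could be.

We then give polynomial targets for which every monotone network of width $n$ and accuracy $\eps$ has depth at least $1/(40\eps)$ (Theorem~\ref{thm:depth}) and, in continuous time, distortion at least $1/(110\eps)$ (Theorem~\ref{thm:dist}). Hence the final map can converge with all its derivatives, while the intermediate maps cannot remain well conditioned. Both orders are attained, in the sense of Proposition~\ref{prop:sharp}. We also bound the time horizon from below (Theorem~\ref{thm:time}). For the quadratic target, unconstrained networks need only bounded depth, or polylogarithmic time and no distortion (Proposition~\ref{prop:free}).

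\section{Monotone residual networks as control systems}

\subsection{Monotone flows}
As in~\cite{TG}, a residual layer and its continuous-time model are:
\begin{align}
x&\mapsto x+s\Sigma(Wx+b),\label{eq:layer}\\
\dot x(t)&=s(t)\Sigma(W(t)x(t)+b(t)),\label{eq:sys}
\end{align}
where $x\in\R^n$, $n\ge2$, the input is $(s,W,b)\in\R\times\R^{n\times n}\times\R^n$, and $\Sigma$ applies $\sigma:\R\to\R$ to each coordinate. We assume that $\sigma$ is smooth, Lipschitz, nondecreasing, and not affine. In particular, it is not a polynomial. This covers the class of activation functions in~\cite{TG}, which contains the logistic function, the hyperbolic tangent, and the soft plus. We denote by $\phi^t$ the flow of~\eqref{eq:sys} under a piecewise continuous input, and by $Z^t$ the flow of a vector field $Z$.

We write $x\preceq x'$ when $x_i\le x_i'$ for all $i$, and call a map \emph{monotone} when it preserves $\preceq$. A vector field on $\R^n$ is \emph{cooperative} when $\partial Z_i/\partial x_j\ge0$ for all $i\ne j$. Forward flows of cooperative fields are monotone~\cite{Smith}.

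\begin{definition}\ttl{Monotone inputs}
An input value $(s,W,b)$ is:
\begin{enumerate}
\item \emph{cooperative} if $sW_{ij}\ge0$ for all $i\ne j$;
\item \emph{pairwise} if it is cooperative and each row of $W$ has at most one nonzero off-diagonal entry;
\item \emph{elementary} if either $s=\pm1$ and $W$ is diagonal, or $(s,W,b)=(1,e_ie_j^T,0)$ with $i\ne j$. We call these values diagonal and coupling, respectively.
\end{enumerate}
An \emph{elementary flow} is a flow of~\eqref{eq:sys} under a piecewise constant input with elementary values.
\end{definition}

The cooperative values are exactly those for which the right-hand side of~\eqref{eq:sys} is a cooperative field. The elementary values are the ones used in the proof of~\cite[Theorem 5.1]{TG}.

\subsection{Monotone layers}
Our bound on the depth holds for a class of layers much larger than~\eqref{eq:layer}.

\begin{definition}\ttl{Monotone layers}\label{def:layer}
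A \emph{monotone layer} is a map $\Lambda:\R^n\to\R^n$ of the form:
\[
\Lambda_i(x)=G_i\Big(x_i,\ \sum_{j\ne i}k_{ij}(x_j)\Big),
\]
where $G_i$ and $k_{ij}$ are nondecreasing in each argument and need not be continuous. It is \emph{pairwise} if, for each $i$, at most one $k_{ij}$ is nonconstant.
\end{definition}

Every monotone map of the form~\eqref{eq:layer} is a monotone layer, with $k_{ij}(\xi)=|W_{ij}|\xi$ and $G_i(a,c)=a+s\sigma(W_{ii}a+\mathrm{sgn}(s)c+b_i)$. So is every feedforward layer with nonnegative weights and a nondecreasing activation function. The flow of an elementary value, for any length of time, is a pairwise monotone layer. Indeed, a diagonal value acts on each coordinate separately, while a coupling value adds
\begin{equation}\label{eq:kt}
k_t(x_j)=\int_0^t\sigma(x_j+\sigma(0)t')\,dt'
\end{equation}
to $x_i$ and translates the other coordinates.

\section{Problem formulation}

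\begin{definition}\ttl{Regular monotone homotopies}
Let $U\subset\R^n$ be open. A \emph{regular monotone homotopy} is a smooth map $h:U\times[0,1]\to\R^n$ such that $h_0$ is the identity, $h_t$ is a diffeomorphism onto its image for $t<1$, and:
\begin{equation}\label{eq:hom}
h_t(x)\preceq h_t(x')\implies h_{t'}(x)\preceq h_{t'}(x')\quad\text{for all }t'\in[t,1].
\end{equation}
\end{definition}

Condition~\eqref{eq:hom} is the one in~\cite{TG}. We do not assume analyticity, but we do assume that $h_t$ is an embedding before the final time. Every smooth time-dependent cooperative field generates such a homotopy. For a compact set $E$, we denote by $\|\cdot\|_{C^r(E)}$ the largest absolute value on $E$ of a partial derivative of order at most $r$ of a component.

\begin{problem}\ttl{Smooth approximation}\label{prob:smooth}
Can the endpoint of a regular monotone homotopy be approximated by elementary flows in $C^r(E)$ for $r\ge1$?
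\end{problem}

\begin{problem}\ttl{The price of monotonicity}\label{prob:cost}
Suppose that a map can be approximated by monotone networks. Can this be done with a depth, a time horizon, and a conditioning comparable to those of unconstrained networks of the same width?
\end{problem}

The next two sections answer the first question positively and the second negatively.

\section{Smooth approximation capabilities of monotone networks}

\subsection{Approximation results}

\begin{theorem}\ttl{Smooth approximation by monotone flows}\label{thm:smooth}
Let $f=h_1$ for a regular monotone homotopy $h$ on $U$. For every compact set $E\subset U$, every $r\in\N_0$, and every $\eps>0$, there is an elementary flow $\phi^\tau$ on $\R^n$ such that:
\[
\|f-\phi^\tau\|_{C^r(E)}\le\eps.
\]
\end{theorem}

Conversely, after a smooth reparametrization of time, every elementary flow is the endpoint of a regular monotone homotopy. The theorem therefore identifies the closure of the elementary flows in $C^r(E)$. It also extends~\cite[Corollary 5.2]{TG} to derivatives.

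\begin{corollary}\ttl{Smooth approximation of arbitrary maps}\label{cor:all}
Let $f:\R^n\to\R^n$ be smooth and let $E$ be compact. There are linear maps $\alpha:\R^n\to\R^{2n}$ and $\beta:\R^{2n}\to\R^n$ such that, for all $r\in\N_0$ and $\eps>0$, some elementary flow on $\R^{2n}$ satisfies $\|f-\beta\circ\phi^\tau\circ\alpha\|_{C^r(E)}\le\eps$.
\end{corollary}

The difficulty lies in the interaction between coordinates. The elementary vector fields satisfy $\partial^2Z_i/\partial x_j\partial x_k=0$ for distinct $i,j,k$. This identity survives positive combinations and coordinatewise changes of variables. Commutators of coupling flows would break it, but they require negative times. Instead, we drive one coordinate through a fine periodic medium. Its effective speed is a harmonic mean, and this nonlinearity turns out to be enough.

\subsection{Technical proofs}
Call a smooth map on an open subset of $\R^n$ \emph{attainable} if it is a limit of elementary flows in $C^r(E)$, for every $r$ and every compact subset $E$ of its domain. Compositions and limits of attainable maps are attainable. Let $\cL$ be the set of smooth vector fields $Z$ on $\R^n$ such that $Z^t$ is attainable, on its domain, for all $t\ge0$. Convergence in $C^\infty$ means locally uniform convergence of all derivatives.

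We use three standard facts, each valid in $C^r$ on compact subsets of the domain of the limit flow. Flows depend continuously on the field. The product formula $(Z^{t/k}\circ Y^{t/k})^k\to(Z+Y)^t$ holds. A time-dependent flow is the limit of the flows obtained by freezing time on short intervals. Consequently, $\cL$ is a closed convex cone, and a smooth time-dependent field with values in $\cL$ has an attainable flow.

A \emph{rescaling} is a map $x\mapsto(\rho_1(x_1),\dots,\rho_n(x_n))$ in which each $\rho_i$ is smooth with positive derivative on an open interval. The inverse of a rescaling is a rescaling.

\begin{lemma}\ttl{Rescalings and linear couplings}\label{lem:basic}
Every rescaling is attainable using diagonal values only. Moreover, $\cL$ contains $c(x_i)\partial_i$ for every smooth $c$, and $x_j\partial_i$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Adding the fields of $(\pm1,we_ie_i^T,be_i)$ and $(\mp1,0,0)$, with $w,b\in\R$, shows that the closed subspace $\cL\cap(-\cL)$ contains $(\sigma(wx_i+b)-\sigma(0))\partial_i$. Taking $w=0$ gives $\partial_i$. Differentiating $k$ times at $w=0$ gives $D^k\sigma(b)x_i^k\partial_i$. Since $\sigma$ is not a polynomial, we obtain $c(x_i)\partial_i$ for all polynomials $c$, and hence for all smooth $c$.

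On a compact interval, $\rho_i$ agrees with a compactly supported diffeomorphism of $\R$, which is the flow of a time-dependent field. Thus rescalings are attainable, and $\cL$ is invariant under pullback by rescalings defined on $\R^n$.

A coupling value gives $\sigma(x_j)\partial_i$ up to a constant field. Hence $\cL$ contains $\lambda^{-1}(\sigma(\lambda x_j+b)-\sigma(b))\partial_i$ for all $\lambda>0$. Choose $b$ with $D\sigma(b)>0$ and let $\lambda\to0$.
\end{proof}

Fix $i$, write $z=x_i$, and collect the other coordinates in $y\in\R^{n-1}$. Let $\cG$ be the set of smooth functions $g$ for which the shear $(y,z)\mapsto(y,z+g(y))$ is attainable. Conjugating by dilations of $z$ shows that this is equivalent to $g(y)\partial_z\in\cL$. By Lemma~\ref{lem:basic}, $\cG$ is a closed, translation-invariant convex cone. It contains the constants and the functions $e^{\lambda y_j}$ with $\lambda>0$. Moreover:
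\begin{equation}\label{eq:module}
g\in\cG,\quad c\in C^\infty(\R),\quad c\ge0\quad\implies\quad c(z)g(y)\partial_z\in\cL.
\end{equation}
For $c>0$ this follows by pulling back along a primitive of $1/c$, and the general case is a limit.

The next lemma is proved in the Appendix. Its hypothesis that the oscillation is switched on and off smoothly is what gives convergence of the derivatives.

\begin{lemma}\ttl{Adiabatic averaging}\label{lem:avg}
Let $v(\theta,y,t)$ be smooth and positive on $\R\times\R^{n-1}\times[0,1]$, $1$-periodic in $\theta$, and independent of $\theta$ for $t$ near $0$ and near $1$. Define:
\[
\omega(y,t)=\Big(\int_0^1\frac{d\theta}{v(\theta,y,t)}\Big)^{-1},
\]
and let $F_t^R(y,z)$ solve $\dot F=v(RF,y,t)$ with $F_0^R=z$. Then, as $R\to\infty$:
\begin{enumerate}
\item $F_1^R(y,z)\to z+\int_0^1\omega(y,t)\,dt$ in $C^\infty$;
\item $\partial_zF_t^R=v(RF_t^R,y,t)/\omega(y,t)+o(1)$, uniformly for $t\in[0,1]$ and $(y,z)$ in compact sets.
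\end{enumerate}
\end{lemma}

\begin{lemma}\ttl{Harmonic means}\label{lem:harm}
If $g_1,g_2\in\cG$ are positive, then $(g_1^{-1}+g_2^{-1})^{-1}\in\cG$.
\end{lemma}

\begin{proof}
Let $c:\R\to[0,1]$ be smooth and $1$-periodic, and let $\chi:[0,1]\to[0,1]$ be smooth and vanish near both endpoints. Set:
\begin{equation}\label{eq:v}
v(\theta,y,t)=\chi(t)c(\theta)\,g_1(y)+\big(1-\chi(t)c(\theta)\big)\,g_2(y).
\end{equation}
By~\eqref{eq:module}, the field $v(Rz,y,t)\partial_z$ lies in $\cL$ for all $R$ and $t$, so its flow is attainable. Lemma~\ref{lem:avg} gives $\int_0^1\omega\,dt\in\cG$. Now let $\chi\to1$, and let $c$ tend to the indicator function of half of each period, both almost everywhere. By dominated convergence, $\int_0^1\omega\,dt$ tends to $2(g_1^{-1}+g_2^{-1})^{-1}$ in $C^\infty$.
\end{proof}

\begin{proposition}\ttl{Generating all cooperative fields}\label{prop:sat}
Every smooth cooperative vector field on $\R^n$ belongs to $\cL$.
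\end{proposition}

\begin{proof}
Given $p^1,\dots,p^m\in\R^{n-1}$ and $\lambda>0$, define:
\[
S_\lambda(y)=\sum_{k=1}^m\Big(\sum_{j}e^{-\lambda(y_j-p^k_j)}\Big)^{-1}.
\]
By Lemma~\ref{lem:harm}, both $S_\lambda$ and $(1+S_\lambda^{-1})^{-1}$ belong to $\cG$. As $\lambda\to\infty$, the latter converges boundedly and almost everywhere to the indicator function of $\bigcup_k\{y\mid p^k\preceq y\}$.

Let $g$ be smooth and monotone. On a cube, rounding $y$ down to a fine grid changes $g(y)$ by a uniformly small amount. The rounded function is a constant plus a positive combination of indicator functions of the above form. Hence $g$ is a limit of elements of $\cG$ in $L^1_{\mathrm{loc}}$.

Let $\eta\ge0$ be a compactly supported mollifier. Convolution with $\eta$ maps $\cG$ into itself, as one sees from Riemann sums, and it is continuous from $L^1_{\mathrm{loc}}$ to $C^\infty$. Thus $g*\eta\in\cG$, and shrinking the support of $\eta$ gives $g\in\cG$.

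Finally, let $Z$ be cooperative, so that $Z_i(\cdot,a)\in\cG$ for every $a\in\R$. For a mollifier $\eta\ge0$ on $\R$, Riemann sums and~\eqref{eq:module} show that $\big(\int\eta(z-a)Z_i(y,a)\,da\big)\partial_z\in\cL$. In the limit we get $Z_i\partial_i\in\cL$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Since $h_T\to f$ in $C^r(E)$ as $T\to1$, it suffices to approximate $h_T$ for $T<1$. Let $E'\subset U$ be a compact neighborhood of $E$, and let $V_t=\dot h_t\circ h_t^{-1}$. Freezing time, we approximate $h_T$ in $C^r(E)$ by a finite composition of short flows of the fields $V_t$, $t\le T$. If the steps are short enough, the trajectories issued from $E$ stay in the interior of $h_t(E')$ while $V_t$ is in use. By Proposition~\ref{prop:sat}, it remains to approximate $V=V_t$ in $C^\infty$ on this interior by cooperative fields defined on all of $\R^n$.

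Differentiating~\eqref{eq:hom} at $t'=t$ gives $V_i(q)\le V_i(p)$ whenever $q\preceq p$ lie in $h_t(U)$ and $q_i=p_i$. Let $m$ be a lower bound for the components of $V$ on $h_t(E')$, and define, for $p\in\R^n$:
\[
\widetilde V_i(p)=\max\big(\{m\}\cup\{V_i(q)\mid q\in h_t(E'),\ q\preceq p,\ q_i=p_i\}\big).
\]
This function is bounded, upper semicontinuous, nondecreasing in $p_j$ for $j\ne i$, and equal to $V_i$ on $h_t(E')$. The mollifications of $\widetilde V$ are the required fields.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Following~\cite{TG}, choose $\kappa$ so that $\tilde f(x)=f(x)+\kappa\one\one^Tx$ is monotone on an open box $B\supset E$. Apply Theorem~\ref{thm:smooth} to $h_t(x,x')=(x,x'+t\tilde f(x))$ on $B\times\R^n$, and take $\alpha(x)=(x,0)$ and $\beta(x,x')=x'-\kappa\one\one^Tx$.
\end{proof}

\section{Limitations of monotone networks}

\subsection{Lower bounds}
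From now on we write $x=(y,z)$ with $z=x_n$, and we assume $0<\eps\le1/20$. The target is the shear:
\[
f(y,z)=(y,\ z+g(y))\qquad\text{on}\qquad Q=[0,1]^{n-1}\times[-4,4].
\]
We treat two cases simultaneously.
\begin{itemize}
\item \textbf{Case I:} $n\ge3$ and $g(y)=y_1y_2$. Pairwise monotone layers and pairwise input values are \emph{admissible}.
\item \textbf{Case II:} $n\ge5$ and $g(y)=(y_1+y_2-y_1y_2)(y_3+y_4-y_3y_4)$. All monotone layers and all cooperative input values are \emph{admissible}.
\end{itemize}
In both cases $f$ is a limit of elementary flows in every $C^r(Q)$. Indeed, for small $\eta>0$ the function $g(\eta\one+(1-2\eta)y)$ is monotone on an open box containing $[0,1]^{n-1}$, so Theorem~\ref{thm:smooth} applies to its shear.

\begin{theorem}\ttl{Depth}\label{thm:depth}
If a composition $\Phi$ of $L$ admissible layers satisfies $\|f-\Phi\|_{C^0(Q)}\le\eps$, then:
\[
L\ge\frac{1}{40\,\eps}.
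\]
In particular, the input of an elementary flow with this accuracy has at least $1/(40\eps)$ constant pieces.
\end{theorem}

Under a cooperative input, the variational equation gives $\partial_z\phi_n^t>0$. We define the \emph{distortion} of the flow on $[0,\tau]$ by:
\[
K=\sup\left\{\frac{\partial_z\phi^t_n(p)}{\partial_z\phi^t_n(q)}\ \Big|\ t\in[0,\tau],\ p,q\in Q,\ \phi_n^t(p)=\phi_n^t(q)\right\}.
\]
These ratios do not change when $\phi^t$ is followed by a rescaling. Thus $K$ measures ill conditioning that no normalization of individual neurons can remove.

\begin{theorem}\ttl{Distortion}\label{thm:dist}
If a flow of~\eqref{eq:sys} with admissible input values satisfies $\|f-\phi^\tau\|_{C^0(Q)}\le\eps$, then:
\[
K\ge\frac1{110\,\eps}.
\]
\end{theorem}

A homotopy of shears has distortion $1$. Theorem~\ref{thm:smooth} therefore cannot be strengthened so that the network follows the whole homotopy in $C^1$, even if all cooperative values are allowed.

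\begin{theorem}\ttl{Time horizon}\label{thm:time}
Suppose that $D^2\sigma$ is integrable, as it is for the logistic function, the hyperbolic tangent, and the soft plus. In Case I, every elementary flow with $\|f-\phi^\tau\|_{C^0(Q)}\le\eps$ satisfies:
\[
\|D^2\sigma\|_{L^1}\int_0^\tau|W_{nn}(t)|\,dt\ge\frac1{60\,\eps}-2.
\]
\end{theorem}

With bounded weights, $\tau$ is thus at least of order $1/\eps$. The next two results, proved in the Appendix, put these bounds in context.

\begin{proposition}\ttl{Sharpness}\label{prop:sharp}
In both cases, accuracy $\eps$ is achieved by at most $5/\eps$ admissible layers. In Case I, it is also achieved by an elementary flow with $K\le110/\eps$.
\end{proposition}

\begin{proposition}\ttl{Unconstrained networks}\label{prop:free}
In both cases, there is $L_0$ such that $f$ is a uniform limit on $Q$ of compositions of $L_0$ layers~\eqref{eq:layer}. In Case I, if $\sigma$ is analytic, accuracy $\eps$ is achieved by a flow of~\eqref{eq:sys} with $s=\pm1$, $|W_{ij}|\le1$, $\tau=O(\log^4(1/\eps))$, and $\partial_z\phi_n^t\equiv1$.
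\end{proposition}

\subsection{Technical proofs}
Set $\gamma=3\eps$ and $\delta=9\eps$. Call a monotone map $\phi:Q\to\R^n$ a \emph{stage} if:
\[
\phi(p)\preceq\phi(q)\implies f(p)\preceq f(q)+2\eps\one.
\]
Every initial segment of a monotone network of accuracy $\eps$ is a stage, because the rest of the network preserves the order. We first show that a stage has no coordinate to spare: $n-1$ of its coordinates are occupied by $y_1,\dots,y_{n-1}$.

\begin{lemma}\ttl{The roles of the neurons}\label{lem:roles}
For each stage $\phi$ there is a permutation $\pi$ of $\{1,\dots,n\}$ such that, for $j<n$ and $p,q\in Q$:
\begin{equation}\label{eq:roles}
p_j\ge q_j+\gamma\implies\phi_{\pi(j)}(p)>\phi_{\pi(j)}(q).
\end{equation}
If $\|f-\phi\|_{C^0(Q)}\le\eps$, then $\pi(n)=n$. Along a continuous path of stages starting at the identity, $\pi$ is the identity.
\end{lemma}

\begin{proof}
For $j<n$ and $a\in[0,1-\gamma]$, let $p$ be the least point of $Q$ with $p_j=a+\gamma$, and let $q$ be the greatest point with $q_j=a$. Call $(p,q)$ a $j$-pair. The only $n$-pair is $p=(\zero,4)$, $q=(\one,-4)$. Every $j$-pair has $f_j(p)>f_j(q)+2\eps$, so some coordinate $i$ \emph{separates} it, meaning that $\phi_i(p)>\phi_i(q)$.

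If $(p,q)$ is a $j$-pair and $(p',q')$ is a $k$-pair with $k\ne j$, then $p\preceq q'$ and $p'\preceq q$. No coordinate separates both, since this would give:
\[
\phi_i(p)>\phi_i(q)\ge\phi_i(p')>\phi_i(q')\ge\phi_i(p).
\]
The sets of coordinates that separate some $j$-pair, for $j=1,\dots,n$, are therefore nonempty and disjoint. Each is a singleton $\{\pi(j)\}$, and $\pi(j)$ separates every $j$-pair. Monotonicity now gives~\eqref{eq:roles}. If $\phi$ is within $\eps$ of $f$, then coordinate $n$ separates the $n$-pair. Finally, separating a given pair is an open condition, so $\pi$ is locally constant along continuous paths.
\end{proof}

Write $y\ll y'$ when $y+\gamma\one\preceq y'$. Call a monotone function $\zeta:Q\to\R$ a \emph{height} if:
\begin{equation}\label{eq:height}
y\ll y',\quad\zeta(y,z)\le\zeta(y',z')\quad\implies\quad z+g(y)\le z'+g(y')+2\eps.
\end{equation}
By~\eqref{eq:roles}, the coordinate $\phi_{\pi(n)}$ of a stage is a height.

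We test heights on a few vertical lines. In Case I, let:
\[
\cU=\{(1-\gamma,1-\gamma)\},\qquad\cD=\{(1,\gamma),(\gamma,1)\}.
\]
In Case II, let:
\[
\cU=\{(1-\gamma,0,1-\gamma,0),(0,1-\gamma,0,1-\gamma)\},\qquad\cD=\{(1,1,\gamma,\gamma),(\gamma,\gamma,1,1)\}.
\]
Any remaining coordinates of $y$ are set to $0$ in $\cU$ and to $\gamma$ in $\cD$. Note that $g(\zero)=0$ and $g(\one)=1$. Each $d\in\cD$ satisfies $\zero\ll d$ and $g(d)\le2\gamma$. Each $u\in\cU$ satisfies $u\ll\one$ and $g(u)\ge1-2\gamma$. Since $\delta>2\gamma+2\eps$, every height satisfies:
\begin{equation}\label{eq:lock}
\zeta(d,z)<\zeta(\zero,z+\delta),\qquad\zeta(\one,z-\delta)<\zeta(u,z),
\end{equation}
whenever the points involved lie in $Q$. The lines over $\cD$ are thus tied to the line over $\zero$, and those over $\cU$ to the line over $\one$. The network must move the second group a unit distance relative to the first. The next lemma shows that one neuron cannot tell the two groups apart.

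\begin{lemma}\ttl{No neuron separates the test lines}\label{lem:dom}
Let $\phi$ be a stage and let $H=\sum_{j<n}k_j\circ\phi_{\pi(j)}$, where the $k_j$ are nondecreasing. In Case I, assume that at most one $k_j$ is nonconstant. Then there are $u\in\cU$ and $d\in\cD$ such that $H(u,z)\le H(d,z')$ for all $z,z'\in[-4,4]$.
\end{lemma}

\begin{proof}
Since $H$ is monotone, we may take $z=4$ and $z'=-4$. In Case I, for each $j$ there is $d\in\cD$ with $d_j=u_j+\gamma$, and~\eqref{eq:roles} applies. In Case II, for each $j$ there is a bijection $u\mapsto d$ from $\cU$ to $\cD$ with $d_j=u_j+\gamma$. Applying~\eqref{eq:roles} and summing over $j$ gives $\sum_{u\in\cU}H(u,4)\le\sum_{d\in\cD}H(d,-4)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
A \emph{step} replaces a height $\zeta$ by a height $\zeta'=G(\zeta,H)$, where $G$ is monotone and $H$ is as in Lemma~\ref{lem:dom}. We claim that, for $0\le a\le4-\delta$:
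\begin{equation}\label{eq:step}
\zeta(\one,-a)\le\zeta(\zero,a)\implies\zeta'(\one,-a-\delta)\le\zeta'(\zero,a+\delta).
\end{equation}
Take $u$ and $d$ from Lemma~\ref{lem:dom}. The premise and monotonicity give $\zeta(u,-a)\le\zeta(d,a)$, and hence $\zeta'(u,-a)\le\zeta'(d,a)$. Applying~\eqref{eq:lock} to $\zeta'$ proves the claim.

Each layer amounts to at most two steps. To see this, let $\phi$ and $\phi'=\Lambda\circ\phi$ be consecutive stages, with permutations $\pi$ and $\pi'$. Put $\zeta=\phi_{\pi(n)}$, $i=\pi'(n)$, and $\zeta'=\phi'_i$. If $i=\pi(n)$, then $\zeta'$ is obtained from $\zeta$ in one step. Otherwise:
\[
\zeta'=G_i(\phi_i,\zeta''),\qquad\zeta''=\sum_{j\ne i}k_{ij}\circ\phi_j=k_{i\pi(n)}\circ\zeta+H,
\]
where both $H$ and $\phi_i$ have the form required in Lemma~\ref{lem:dom}. If $y\ll y'$ and $\zeta''(y,z)\le\zeta''(y',z')$, then~\eqref{eq:roles} gives $\zeta'(y,z)\le\zeta'(y',z')$. Thus $\zeta''$ inherits~\eqref{eq:height} from $\zeta'$, and we pass from $\zeta$ to $\zeta''$ to $\zeta'$ in two steps.

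The network therefore leads from the height $z$ to the height $\Phi_n$ in $m\le2L$ steps. If $m\delta>4$, the bound already holds. Otherwise, iterating~\eqref{eq:step} from $a=0$ gives $\Phi_n(\one,-m\delta)\le\Phi_n(\zero,m\delta)$. Comparing with $f$, we get $1-2\eps\le2m\delta\le36\eps L$, and the result follows from $\eps\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Each $\phi^t$ is a stage whose permutation is the identity, so $\zeta_t=\phi^t_n$ is a height. At each time it satisfies $\dot\zeta_t=G(\zeta_t,H)$, where $H=\sum_{j<n}|W_{nj}|\phi^t_j$ and:
\[
G(a,c)=s\sigma(W_{nn}a+\mathrm{sgn}(s)c+b_n)
\]
is nondecreasing in $c$. If the point $(y,z)\in Q$ has $\zeta_t(y,z)=w$, we write:
\[
V_y(w)=\dot\zeta_t(y,z),\qquad\mu_y(w)=1/\partial_z\zeta_t(y,z),
\]
omitting the dependence on $t$. Wherever both sides are defined, $\mu_y\le K\mu_{y'}$. By~\eqref{eq:roles}, we also have $V_y\le V_{y'}$ when $y\ll y'$.

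Let $y\ll y'$ and $z\in[-1,2]$. By~\eqref{eq:height}, we have $\zeta_t(y,z)\le\zeta_t(y',z)<\zeta_t(y,z+2)$. Hence there is a unique $P_t(z)\in[z,z+2]$ with $\zeta_t(y,P_t(z))=\zeta_t(y',z)$. It satisfies $P_0(z)=z$ and $\dot P_t(z)=(V_{y'}-V_y)\mu_y$, evaluated at $w=\zeta_t(y',z)$. For an interval $I\subset[-1,2]$, the change of variables $dz=\mu_{y'}\,dw$ gives:
\begin{equation}\label{eq:area}
A(y,y',I):=\int_I(P_\tau(z)-z)\,dz=\int_0^\tau\!\!\int_{\zeta_t(y',I)}(V_{y'}-V_y)\,\mu_y\mu_{y'}\,dw\,dt,
\end{equation}
and the last integrand is nonnegative. Let $I_0=[-1,0]$ and $I_1=[-1,2]$. The accuracy of $\phi^\tau$ yields, for $d\in\cD$ and $u\in\cU$:
\[
A(\zero,\one,I_0)\ge1-2\eps,\qquad A(\zero,d,I_1)\le24\eps,\qquad A(u,\one,I_1)\le24\eps.
\]

Now let $w\in\zeta_t(\one,I_0)$. For every $y$ we have $\zeta_t(y,-1)\le w<\zeta_t(\zero,2)\le\zeta_t(y,2)$, so $w\in\zeta_t(y,I_1)$. By Lemma~\ref{lem:dom}, there are $u$ and $d$ with $V_u(w)\le V_d(w)$. For this pair, $V_\one-V_\zero\le(V_d-V_\zero)+(V_\one-V_u)$. Therefore, at $w$:
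\[
(V_\one-V_\zero)\mu_\zero\mu_\one\le K\sum_{d\in\cD}(V_d-V_\zero)\mu_\zero\mu_d+K\sum_{u\in\cU}(V_\one-V_u)\mu_u\mu_\one.
\]
There are at most four terms on the right. Integrating and using~\eqref{eq:area}, we obtain $1-2\eps\le96\eps K$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\zeta_t=\phi^t_n$ and let $u$ be the element of $\cU$. For integers $l\ge0$ with $l\delta\le1$, define the functions of time:
\[
c_l=\zeta_t(\zero,l\delta),\qquad c_l'=\zeta_t(\gamma\one,l\delta),\qquad S_l=\sum_{d\in\cD}\big(\zeta_t(d,l\delta)-c_l\big),\qquad m=\zeta_t(u,0).
\]
By~\eqref{eq:lock}, the values $c'_l$ and $\zeta_t(d,l\delta)$ lie in $[c_l,c_{l+1}]$. In particular, $0\le S_l\le2(c_{l+1}-c_l)$.

At each time, one of two things happens. Either $\dot\zeta_t=\varphi(\zeta_t)$ with $\varphi(a)=\pm\sigma(W_{nn}a+b_n)$, or $\dot\zeta_t=\sigma(\phi_j^t)$ for some $j<n$. In the second situation we set $\varphi=0$. There,~\eqref{eq:roles} shows that the points over one of the $d\in\cD$ move at least as fast as $m$. It also shows that the points over $\gamma\one$ and over $\cD$ move at least as fast as all points over $\zero$. Hence, in the second situation, $\dot S_l\ge0$ and $\dot m-\dot c_k'\le\dot S_l$ for all $k$ and $l$.

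Fix $k\ge0$ with $(k+6)\delta\le1-8\eps$. Then $m\le c'_k$ at time $0$ and $m\ge c_{k+6}$ at time $\tau$. Choose an interval $[t_0,t_1]$ on which $c'_k\le m\le c_{k+6}$, with $m=c'_k$ at $t_0$ and $m=c_{k+6}$ at $t_1$. Let $\lambda_k^+$ and $\lambda_k^-$ be the maximum and the minimum of $D\varphi$ on $[c_k,c_{k+6}]$, and put $\Delta=m-c'_k$. For $k+1\le l\le k+5$ we have, on $[t_0,t_1]$:
\[
\dot\Delta\le\lambda_k^+\Delta+\nu,\qquad\dot S_l\ge\lambda_k^-S_l+\nu,
\]
where $\nu=0$ in the first situation and $\nu=\dot S_l\ge0$ in the second. Since $\Delta(t_0)=0$, Gr\"onwall's inequality gives:
\[
\Delta(t_1)\le S_l(t_1)\exp\int_0^\tau(\lambda_k^+-\lambda_k^-)\,dt.
\]
At time $t_1$ we have $\Delta\ge c_{k+6}-c_{k+1}>0$, so $S_l\le\frac25\Delta$ for one of these five values of $l$. Hence $\int_0^\tau(\lambda_k^+-\lambda_k^-)\,dt\ge\log(5/2)$.

Now sum over $k=0,6,12,\dots$. The intervals $[c_k,c_{k+6}]$ have disjoint interiors, so $\sum_k(\lambda_k^+-\lambda_k^-)\le\|D^2\varphi\|_{L^1}=|W_{nn}|\,\|D^2\sigma\|_{L^1}$. There are $\lfloor(1-8\eps)/(54\eps)\rfloor$ terms, and $\log(5/2)>0.9$, which gives the stated bound.
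\end{proof}

\section{Outlook}
Monotone residual networks approximate all cooperative flows with all their derivatives, but even a quadratic target can force them to be deep and ill conditioned. Three questions remain open. First, Theorem~\ref{thm:smooth} does not cover the homotopies allowed in~\cite{TG} whose Jacobian is singular at an intermediate time. Second, the depth bound is sharp for the layers of Definition~\ref{def:layer}, but for a fixed activation function the optimal depth and time horizon may grow faster than $1/\eps$. Third, Lemma~\ref{lem:roles} uses that the width is exactly $n$, as in~\cite[Theorem 5.1]{TG}. We do not know whether some polynomial target remains expensive for monotone networks of every width.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We follow the classical averaging scheme~\cite{Nei}. Fix $r\ge1$ and restrict $y$ to a closed ball. Set $\omega_0=\omega$ and $\psi_0=\int_0^\theta(\omega/v-1)\,d\theta'$. For $k\ge1$, set:
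\[
\omega_k=\omega\int_0^1\frac{\partial_t\psi_{k-1}}{v}\,d\theta,\qquad\psi_k=\int_0^\theta\frac{\omega_k-\partial_t\psi_{k-1}}{v}\,d\theta'.
\]
By induction, each $\psi_k(\theta,y,t)$ is smooth, $1$-periodic in $\theta$, and zero for $t$ near $0$ and near $1$. Define:
\[
\psi=\sum_{k=0}^rR^{-k}\psi_k,\qquad\Omega(y,t)=\sum_{k=0}^rR^{-k}\int_0^t\omega_k\,dt',\qquad X_t=F^R_t+R^{-1}\psi(RF^R_t,y,t).
\]
Then $X_0=z$ and $X_1=F_1^R$. The sums telescope when we differentiate, and we get:
\[
\dot X_t=v\,(1+\partial_\theta\psi)+R^{-1}\partial_t\psi=\partial_t\Omega+R^{-r-1}\,\partial_t\psi_r(RF^R_t,y,t).
\]
For large $R$, the function $1+\partial_\theta\psi=\omega/v+O(1/R)$ is bounded away from zero. Hence $\theta\mapsto\theta+\psi(\theta,y,t)$ is invertible, and all derivatives of its inverse are bounded uniformly in $R$. This map sends $RF^R_t$ to $RX_t$. We can thus write $\partial_t\psi_r(RF^R_t,y,t)=B_R(RX_t,y,t)$, where $B_R$ and each of its derivatives are bounded uniformly in $R$.

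The function $Y_t=X_t-\Omega(y,t)$ solves:
\[
\dot Y=R^{-r-1}B_R\big(R(Y+\Omega(y,t)),y,t\big),\qquad Y_0=z.
\]
Each derivative in $(Y,y)$ costs a factor $O(R)$, so the right-hand side is $O(1/R)$ in $C^r$. By the variational equations, $Y_t-z=O(1/R)$ in $C^r$ as a function of $(y,z)$, uniformly in $t$. Since $F_1^R=Y_1+\Omega(y,1)$ and $r$ is arbitrary, this proves (1). Differentiating the definition of $X_t$ in $z$ gives $(1+\partial_\theta\psi)\,\partial_zF_t^R=\partial_zY_t=1+O(1/R)$, which proves (2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Depth.} Write $g=g_1g_2$, where $g_1$ and $g_2$ are the two displayed factors. In Case I each factor is a coordinate. In Case II we have $g_1=1-\exp(\log(1-y_1)+\log(1-y_2))$, which is a nondecreasing function of a sum of nondecreasing functions, and likewise for $g_2$. To keep these functions finite and defined on $\R$, we clamp each $y_j$ to $[0,1-\eta]$ inside them, at an arbitrarily small cost in accuracy.

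Let $N=\lfloor2/\eps\rfloor+1$. All our layers fix $y$. The first replaces $z$ by $\lfloor Nz\rfloor/N$. Then, for $k=1,\dots,N$, we apply the two admissible layers:
\[
z\mapsto z+\frac{g_1}{2N},\qquad z\mapsto\frac1N\Big(\lfloor Nz\rfloor+\big[\,2(Nz-\lfloor Nz\rfloor)\,g_2\ge k/N\,\big]\Big),
\]
where the bracket is $1$ if the inequality holds and $0$ otherwise. When $Nz$ is an integer, this pair of layers adds $1/N$ to $z$ if $g\ge k/N$, and fixes $z$ otherwise. The total error is at most $2/N<\eps$, and we have used $2N+1\le5/\eps$ layers.

\emph{Distortion.} Let $N=\lceil7/\eps\rceil$. For $k=1,\dots,N$, choose a smooth nondecreasing function $a_k$ equal to $1/N$ to the left of $(k-1)/N$ and to $1$ to the right of $k/N$. Consider~\eqref{eq:v} with $g_1=a_k(y_1)$ and $g_2=a_l(y_2)$. Choose $c$ equal to $0$ on a third of each period and to $1$ on another third, and choose $\chi=1$ outside a set of measure $1/N$.

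The minimum of $v$ over $\theta$ is attained on at least a third of the period, so $\min_\theta v\le\omega\le3\min_\theta v$. This gives $1/3\le v/\omega\le N$. Moreover, $\int_0^1\omega\,dt$ lies in $[0,1]$, equals $1$ when $g_1=g_2=1$, and is at most $4/N$ when $g_1$ or $g_2$ equals $1/N$. The average of these integrals over the $N^2$ pairs $(k,l)$ is therefore within $6/N<\eps$ of $y_1y_2$. Run the $N^2$ fields $N^{-2}v(Rz,y,t)\partial_z$ one after another. By Lemma~\ref{lem:avg}, for large $R$ the final error is less than $\eps$, and the $z$-derivative of the last coordinate stays in $[1/4,2N]$ on $Q$ at all times.

It remains to use elementary values only. By freezing time, perturbing slightly, and applying the product formula, we follow this path as closely as we wish in $C^1$ by a concatenation of flows of duration $\eta$. Their fields come from a finite list that is independent of $\eta$. They have the form $\tilde c(z)a(y_j)\partial_z$, with $\tilde c>0$ and $Da>0$. Each of these flows is conjugate, by a rescaling of $z$, to the shear by $\eta a(y_j)$.

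The functions in~\eqref{eq:kt} satisfy $0\le Dk_t\le Dk_1$ for $t\in[0,1]$, and $Dk_1>0$ on some interval. For small $\lambda>0$ there is thus a function $\rho$ with $D\rho>0$ such that $k_1\circ\rho-\lambda a$ is constant near $[0,1]$. Apply the rescaling $(y_j,z)\mapsto(\rho(y_j),\lambda z/\eta)$, and then the coupling value $(1,e_ne_j^T,0)$ for unit time. Up to a final rescaling, the result is the shear by $\eta a$. In the same sense, the intermediate maps are shears by functions that vanish at $0$ and have derivative between $0$ and $\eta Da$, so they are within $O(\eta)$ of the identity in $C^1$.

Finally, replace every rescaling by a sufficiently close flow with diagonal values, using Lemma~\ref{lem:basic}. The ratios that define $K$ are constant while a diagonal value is in use. While a coupling value is in use, the map is, up to a rescaling, close in $C^1$ to the original path, so its $z$-derivative can be kept in $[1/5,3N]$. Hence $K\le15N\le110/\eps$.
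\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The polynomial $g$ is a finite linear combination of powers $(w^Ty)^k$ with $k\ge1$. Choose $b$ with $D^k\sigma(b)\ne0$. As in~\cite{Pin}, such a power is a uniform limit of $k$th difference quotients of $\lambda\mapsto\sigma(\lambda w^Ty+b)/D^k\sigma(b)$ at $0$. Each quotient has $k+1$ terms, and its coefficients sum to zero. A layer~\eqref{eq:layer} in which only the last rows of $W$ and of the bias are nonzero, followed by the layer $(-s,0,0)$, can add $s(\sigma(\lambda w^Ty+b)-\sigma(0))$ to $z$ while fixing $y$. Two layers per term therefore suffice, and this proves the first claim.

For the second, choose $b$ with $D^2\sigma(b)\ne0$. By Markov's inequality, the functional $p\mapsto D^2p(0)$ has norm at most $N^4$ on the polynomials of degree at most $N$, with the uniform norm on $[-1,1]$. By the Hahn--Banach and Carath\'eodory theorems, it equals a finite sum $\sum_kc_kp(\lambda_k)$ with $|\lambda_k|\le1$ and $\sum_k|c_k|\le N^4$. Taking $p=1$ gives $\sum_kc_k=0$.

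Since $\sigma$ is analytic, $\lambda\mapsto\sigma(\lambda\xi+b)$ is within $O(e^{-aN})$ of such a polynomial in $C^2([-1,1])$, for some $a>0$ and uniformly for $|\xi|\le2$. Thus:
\[
\sum_kc_k\sigma(\lambda_k\xi+b)=D^2\sigma(b)\,\xi^2+O(N^4e^{-aN}).
\]
Take $\xi=y_1\pm y_2$ and $N=O(\log(1/\eps))$, and use $4y_1y_2=(y_1+y_2)^2-(y_1-y_2)^2$. The field $y_1y_2\partial_z$ is then within $\eps/2$ on $Q$ of a positive combination, of total weight $O(N^4)$, of fields~\eqref{eq:sys} in which $s=\pm1$ and only $W_{n1},W_{n2}\in[-1,1]$ can be nonzero. The drift in $y$ cancels because $\sum_kc_k=0$. The product formula approximates the flow of this combination in time $O(N^4)$, and every flow used has $\partial_z\phi_n^t\equiv1$.
\end{proof}

\end{document}
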